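# From Local to Global Information: A Sharp Attenuation Threshold for Multi-Object Detection in Sensor Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the detection of an unknown number of objects by a planar sensor network (SNET) in which signals decay as the power $-\alpha$ of distance, so that every sensor receives interference from every object. We ask when the number of errors per object can be made arbitrarily small, at a fixed signal-to-noise ratio (SNR) and a spatial resolution that does not depend on the network size. We prove that this is possible if and only if $\alpha<1$, or $\alpha=1$ and the near-field SNR exceeds $2$. The objects may be arbitrarily numerous, clustered and unequal in strength. We also determine the exact minimax error exponent in each of the regimes $\alpha<1$, $\alpha=1$ and $\alpha>1$. The exponents are attained by linear test statistics that cancel all distant objects exactly and are never decreased by nearby ones. We then turn to unknown attenuation. Using the subharmonicity of far fields, we give one procedure that controls the false discovery rate (FDR) in finite samples under interference of any strength. For randomly placed objects it attains the detection threshold of the Bayes Oracle for every $\alpha>0$, without knowing $\alpha$, the amplitude or the object density.

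## 1 Introduction

A sensor network that monitors a large region should not become less reliable as the region grows. Ermis and Saligrama [9] proposed this as a design principle: errors should scale with the number of objects, whatever the number of sensors. In this paper we determine when the principle can be met at a fixed SNR.

Two classes of problems are distinguished in [9]. In a *global information problem* all sensors observe one object, and the error probability vanishes as the network grows. In a *local information problem* each object is seen by boundedly many sensors, and errors persist. Physical signals fit neither description. In the non-ideal sensing model of [9] they decay as a power $-\alpha$ of distance. A distant sensor then carries some information about an object, and the same tail disturbs the detection of all other objects.

The analysis in [9] treats the tail as a perturbation that changes every null probability by a factor close to one. No nonzero shift of a Gaussian mean has this property. Moreover, for $\alpha\le2$ the total interference at a fixed object density diverges with the network size. We therefore analyze the non-ideal model directly.

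We find that the boundary between local and global information is the inverse-distance law $\alpha=1$. This is, for example, the law of the steady concentration produced at ground level by a source diffusing into a half-space. On the boundary there is a sharp threshold at a constant SNR.

Later work on FDR control in networks [11, 16, 19, 21] takes a valid null distribution at each sensor as given. Sensing capacity [18] concerns the number of sensors needed for a prescribed distortion. Sharp thresholds are known for independent tests [2, 6] and for correlated regression designs [12, 14], with amplitudes that grow like the square root of a logarithm. The FDR theory of peak detection [7] assumes compactly supported peaks and diverging amplitudes. We know of no sharp result for many objects whose signals are not square summable.

Several of our tools come from elsewhere. The closest method is the multiscale scan of Proksch, Werner and Munk [17], who use statistics with a nonnegative, compactly supported response to control the familywise error in deconvolution. Exact cancellation of interferers is the principle of the decorrelating detector [15]. For a single object, our threshold at $\alpha=1$ corresponds to the critical point of Gaussian multiplicative chaos [13] and to the detection of a path in a tree [3]. Imposing a condition at every scale is standard in that theory [5]. What is new here is that the single-object threshold survives arbitrary interference, together with the exact cost of removing that interference.

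Section 2 introduces the performance metrics and summarizes the contributions, and Section 3 gives the model. Section 4 constructs the test statistics. Section 5 presents the detection algorithm and proves its optimality. Section 6 treats unknown attenuation, and Section 7 concludes. Longer proofs are collected in the Appendix.

## 2 Discussion of Performance Metrics and Contributions

### 2.1 Errors per Object

Suppose that $N$ of $m$ sites hold objects, and fix a resolution $r\ge1$. A site is *null* if no object lies within distance $r$ of it, as in [9]. A decision rule, possibly randomized, declares a set of $R$ sites. Let $V$ be the number of declared null sites, and let $T$ be the number of objects whose own site is not declared. The false discovery rate and the missed detection rate are

$$FDR=E\frac{V}{R\vee1},\qquad MDR=E\frac{T}{N\vee1}.$$

For an integer $1\le k\le m$, define the minimax number of errors per object by

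$$\rho=\inf_{\text{rules}}\ \sup_{\text{configurations}}\ \frac{E(V+T)}{\max(N,k)},\qquad\text{and put } n=\frac mk .$$

The supremum is over all numbers, positions and allowed amplitudes of the objects. The choice $k=1$ is the most demanding. A larger $k$ asks for accuracy only when the object density is at least $1/n$.

For $N\ge1$ we have $R\ge V+N-T$, and hence $V/(R\vee1)\le(V+T)/N$. It follows that

$$FDR+MDR\le 2E(V+T)/N. \tag{1}$$

We call a sensing model *scalable* if, for $k=1$ and a fixed minimum amplitude,

$$\lim_{r\to\infty}\ \limsup_{m\to\infty}\ \rho=0 .$$

In a scalable model any target accuracy is met at one resolution in all large networks.

### 2.2 Contributions

Our first contribution is a complete characterization of scalability (Corollary 5.4). Let $\theta$ be the minimum amplitude in noise units, and let $a$ be the near-field radius in units of sensor spacing. We call $\pi a^2\theta^2$ the near-field SNR. The model is scalable exactly when $\alpha<1$, or when $\alpha=1$ and $\pi a^2\theta^2>2$.

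Our second contribution is the exact exponent of $\rho$ (Theorem 5.2). It is a stretched exponential in $r$ for $\alpha<1$, a power of $r$ for $\alpha=1$, and a power of $n$ for $\alpha>1$. Only the last involves the size of the network.

Our third contribution concerns a question raised in Section 2.2 of [9]: whether the Bayes Oracle can be matched when the object density and the path loss are unknown. At the level of detection thresholds we answer it affirmatively for the non-ideal model, with finite-sample FDR control (Theorems 5.3, 6.2 and 6.3).

## 3 Setup

The monitored sites form the grid $\Lambda=\{1,\dots,L\}^2$, so $m=L^2$. The set $\mathcal S$ of sensors consists of the lattice points within sup-distance $gL$ of $\Lambda$. Here $g\in(0,1]$ is fixed and may be arbitrarily small. This guard band ensures that objects on the edge of $\Lambda$ are surrounded by sensors.

We use the attenuation law of [9], writing $a$ for its parameter $d_{min}$:

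$$K(x)=\frac1{1+(|x|/a)^\alpha},\qquad K_t=K(\cdot-t).$$

The objects occupy a set $\mathcal O\subset\Lambda$ and have amplitudes $\theta_t\ge\theta>0$. The observations are

$$X_x=\sum_{t\in\mathcal O}\theta_tK(x-t)+\nu_x,\qquad x\in\mathcal S, \tag{2}$$

where the $\nu_x$ are independent $N(0,1)$ variables. Multi-modal observations reduce to (2) by whitening and projection, provided that the object signals are positive multiples of a known signature.

Norms are Euclidean, and $\|K\|^2=\sum_{x\in\mathbb Z^2}K(x)^2$ is finite exactly when $\alpha>1$. For $\alpha\ge1$ we define the normalized SNR

$$\lambda=\frac{\pi a^2\theta^2}{2}\quad(\alpha=1),\qquad\qquad \lambda=\frac{\theta^2\|K\|^2}{2\log n}\quad(\alpha>1).$$

In the *random placement model*, $k$ objects of amplitude $\theta$ are placed independently and uniformly on $\Lambda$. Coincident objects merge and their amplitudes add.

Let $Q$ be the standard normal tail, and for $\mu>0$ and $h\ge1$ put

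$$\Psi(\mu,h)=\min_\tau\{hQ(\tau)+Q(\mu-\tau)\}.$$

This function governs variable selection with independent observations [6]. Consider two Gaussian vectors with identity covariance whose means are at distance $\mu$. By the Neyman–Pearson lemma, $\Psi(\mu,h)$ is the least value of $h\cdot(\text{false alarm probability})+(\text{miss probability})$ over all tests between them. It decreases in $\mu$, and the minimizing threshold is $\tau=\mu/2+(\log h)/\mu$. From $Q(x)\le\frac12e^{-x^2/2}$ we get

$$Q(x)\le\Psi(\mu,h)\le e^{-x^2/2}\qquad\text{whenever } x=\frac\mu2-\frac{\log h}{\mu}\ge0. \tag{3}$$

## 4 Proposed Test Statistics

A *filter* is a unit vector $w\in\mathbb R^{\mathcal S}$. Its *response* is the function $\psi(t)=\langle w,K_t\rangle$ on $\Lambda$. The statistic $\langle w,X\rangle$ is normal with variance one and mean $\sum_t\theta_t\psi(t)$.

We call $w$ a *shielded filter* at site $s$ with aperture $\ell$ if $\psi\ge0$ on $\Lambda$ and $\psi(t)=0$ whenever $|t-s|>\ell$. Its *gain* is $\psi(s)^2$. Such a filter has two properties in every configuration:

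(a) If no object lies within distance $\ell$ of $s$, the statistic is exactly $N(0,1)$.

(b) If there is an object at $s$, its mean is at least $\theta\psi(s)$.

The question is how much gain survives the shielding. Define

$$\mathcal G(\ell)=\begin{cases}\eta_\alpha\,\dfrac{\pi a^{2\alpha}}{1-\alpha}\,\ell^{2-2\alpha},&\alpha<1,\\[2mm] 2\pi a^2\log\ell,&\alpha=1,\\[1mm] \|K\|^2,&\alpha>1,\end{cases}\qquad\text{where}\quad \eta_\alpha=\left(\frac{\Gamma(1-\alpha/2)}{\Gamma(\alpha/2)\,\Gamma(2-\alpha)}\right)^2 .$$

**Theorem 4.1** *Let $0<\alpha\le2$ and $\epsilon\in(0,1)$. There is an $\ell_0$ such that, for every $L$, every $s\in\Lambda$ and every $\ell\in[\ell_0,L/\ell_0]$, some shielded filter at $s$ with aperture $\ell$ has gain at least $(1-\epsilon)\mathcal G(\ell)$.*

Proof: Given in the Appendix. ∎

**Remark:** Without interference, the matched filter on a disc of radius $\ell$ has gain $\sum_{|x|\le\ell}K(x)^2$. For $\alpha\ge1$ this is asymptotic to $\mathcal G(\ell)$, so shielding costs nothing to first order. For $\alpha<1$ a fraction $\eta_\alpha$ is retained, with $\eta_{1/2}\approx0.15$. Theorem 5.2 shows that this loss is unavoidable.

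## 5 Multiscale Detection Algorithm

A large aperture gathers much energy but cannot distinguish a site from its neighbors. A small aperture distinguishes them but produces false alarms throughout the network. We therefore require a site to pass a test at every aperture.

**Multiscale Algorithm:** Let $\ell_j=2^jr$ for $0\le j\le q$. For each $s\in\Lambda$, let $w_{s,j}$ be a shielded filter at $s$ with aperture $\ell_j$ and gain at least $(\mu_j/\theta)^2$. Put $\tau_j=\mu_j/2+(\log\ell_j^2)/\mu_j$. Each site starts with $j=0$.

1. Compute $Z_{s,j}=\langle w_{s,j},X\rangle$.
2. If $Z_{s,j}<\tau_j$, stop without declaring $s$.
3. If $j=q$, declare $s$. Otherwise increase $j$ by one and return to step 1.

**Theorem 5.1** *For every configuration, the algorithm satisfies*

$$E(V+T)\le\left(25N+\frac m{\ell_q^2}\right)\sum_{j=0}^q\Psi(\mu_j,\ell_j^2).$$

Proof: Property (b) and a union bound give $ET\le N\sum_jQ(\mu_j-\tau_j)$.

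For $j<q$, at most $(4\ell_j+1)^2N\le25\ell_j^2N$ sites have their distance to $\mathcal O$ in $(\ell_j,2\ell_j]$. By property (a), each of them passes test $j$ with probability $Q(\tau_j)$. Each remaining null site passes test $q$ with probability $Q(\tau_q)$. Hence

$$EV\le25N\sum_{j<q}\ell_j^2Q(\tau_j)+mQ(\tau_q).$$

Adding the two bounds proves the claim. ∎

The proof explains the threshold. A null site at distance $\ell$ from the nearest object is one of about $\ell^2$ such sites per object, and it can be tested with energy $\theta^2\mathcal G(\ell)$. We need this energy to exceed $2\log\ell^2$ at every large scale. For $\alpha=1$ both sides are multiples of $\log\ell$, and the condition reads $\lambda>1$.

### 5.1 Optimality: Exact Error Exponents

Put $\kappa(\lambda)=(\lambda-1)^2/(4\lambda)$.

**Theorem 5.2** *Let $r\to\infty$ and $n/r^2\to\infty$, with $k$ otherwise arbitrary.*

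*(a) If $\alpha<1$ and $\theta>0$ is fixed, then*

$$\rho=\exp\left\{-(1+o(1))\,\frac{\pi\eta_\alpha a^{2\alpha}\theta^2}{8(1-\alpha)}\,r^{2-2\alpha}\right\}.$$

*(b) If $\alpha=1$ and $\lambda>1$ is fixed, then $\rho=r^{-2\kappa(\lambda)+o(1)}$.*

*(c) If $1<\alpha\le2$ and $\lambda>1$ is fixed, then $\rho=n^{-\kappa(\lambda)+o(1)}$. The same holds for $\alpha>2$ if amplitudes are restricted to $[\theta,A\theta]$ for a fixed $A\ge1$.*

Proof: Given in the Appendix. ∎

The exponent in (c) is the known one for independent observations [6], so in that regime the interference has no first-order effect. The lower bounds in (a) and (b) rest on screening. Changing the amplitudes of a bounded number of objects outside radius $r$ can hide most of the far field of an object inside it.

### 5.2 Limits of the Bayes Oracle

Below the threshold, detection fails even for randomly placed objects and a rule that knows every parameter.

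**Theorem 5.3** *Consider the random placement model with $\alpha\ge1$ and $n\to\infty$, and any sequence of decision rules.*

*(a) If $\limsup\lambda<1$ and $r=n^{o(1)}$, then $\liminf\,(FDR+MDR)\ge1$.*

*(b) If $\lambda\le1$ and $r$ is fixed, then $\liminf\,(FDR+MDR)\ge1/2$.*

Proof: Given in the Appendix. ∎

**Corollary 5.4** *Model (2) is scalable if and only if $\alpha<1$, or $\alpha=1$ and $\pi a^2\theta^2>2$.*

Proof: If scalability failed in one of these two cases, $\rho$ would stay bounded away from zero along a sequence with $r\to\infty$ and $m/r^2\to\infty$. This contradicts Theorem 5.2.

In all other cases a fixed $\theta$ gives $\lambda\le1$ for large $m$. Theorem 5.3(b) with $k=1$, together with (1), then gives $\liminf_m\rho\ge1/4$ for every $r$. ∎

## 6 Robustness Properties and Unknown Attenuation

Shielded filters depend on the attenuation law. We now replace exact cancellation by an inequality that all power laws share. Write $\Delta f(x)=\sum_{|y-x|=1}(f(y)-f(x))$ for the lattice Laplacian.

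**Lemma 6.1** *For all $\alpha,a>0$ we have $\Delta K(x)\sim\alpha^2a^\alpha|x|^{-\alpha-2}$ as $|x|\to\infty$. In particular, $\Delta K(x)>0$ whenever $|x|$ exceeds some $r_0(\alpha,a)$.*

Proof: Direct differentiation gives this asymptotic for the continuous Laplacian. The fourth derivatives of $K$ are $O(|x|^{-\alpha-4})$, and they bound the difference between the two Laplacians. ∎

Let $X=f+\nu$. We call the pair $(f,\mathcal O)$ *admissible* if $\Delta f(x)\ge0$ at every interior sensor $x$ that is farther than $r/2$ from $\mathcal O$. By Lemma 6.1, this allows each object to have its own exponent, near-field radius and positive amplitude, as long as $r\ge2r_0$ for each of them. It also allows any lattice-harmonic background.

Define

$$U_\ell(x)=\frac{(\ell-|x|)_+^2}{2\ell},\qquad w_\ell=-\Delta U_\ell,\qquad Z_s(w,Y)=\frac{\langle w(\cdot-s),Y\rangle}{\|w\|}.$$

If $\ell+1\le gL$, summation by parts gives

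$$\langle w_\ell(\cdot-s),f\rangle=-\sum_xU_\ell(x-s)\,\Delta f(x). \tag{4}$$

Thus a field with $\Delta f\ge0$ on the open disc of radius $\ell$ around $s$ can only lower the statistic, however strong the field is.

The procedure splits the data by added noise [20], selects candidates with one part, and confirms them with the other. Its last step is the e-value version [22] of the BH procedure [4].

**Robust Algorithm:**

1. Draw an independent copy $\nu'$ of the noise. For each rational $u\in(0,1)$ form
$$X^{I}=\sqrt{1-u}\,X+\sqrt u\,\nu',\qquad X^{II}=\sqrt u\,X-\sqrt{1-u}\,\nu'.$$
These two vectors are independent, and each has identity covariance.

2. For each $u$, each rational $\delta\in(0,1)$ and each integer $j_0\ge1$, define the decreasing sets
$$\mathcal C_j=\left\{s\in\Lambda:\ Z_s(w_{2^i},X^I)\ge2\sqrt{(1+\delta)\log2^i}\ \text{ for all } j_0\le i\le j\right\}.$$
The *multiscale list* is $\mathcal C_{\hat\jmath}$, where $\hat\jmath$ is the first $j\ge j_0$ with $|\mathcal C_j|\ge m2^{-(2+\delta)j}$.

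3. For each $u$, each nonzero finitely supported rational $w$ with zero sum, and each integer $\tau\ge1$, the *single-scale list* is $\{s\in\Lambda:Z_s(w,X^I)\ge\tau\}$. In steps 2 and 3, a list whose construction would need a sensor outside $\mathcal S$ is taken to be empty.

4. Give these countably many lists positive weights $\omega$, chosen once and for all, with sum at most one. Single-scale weights are taken of the form $\omega(u,w)/\tau^2$. Put
$$e_s=\sum_{\text{lists }\mathcal C\ni s}\frac{\omega_{\mathcal C}}{|\mathcal C|}\exp\left\{Z_s(w_{r/2},X^{II})-\tfrac12\right\},$$
where each term uses the $u$ of its list.

5. Sort the $e_s$ in decreasing order. Let $R$ be the largest $i$ with $e_{(i)}\ge1/(\gamma i)$, or zero if there is none. Declare the $R$ leading sites.

**Theorem 6.2** *Let $\gamma\in(0,1)$ and $r/2+1\le gL$. For every admissible pair, the robust algorithm has $FDR\le\gamma$.*

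Proof: If $s$ is null, (4) shows that $Z_s(w_{r/2},X^{II})$ has nonpositive mean. Each exponential in step 4 then has expectation at most one and is independent of its list. Hence $E\sum_{s\text{ null}}e_s\le1$. Every declared site satisfies $1/R\le\gamma e_s$, so $V/(R\vee1)\le\gamma\sum_{s\text{ null}}e_s$. ∎

**Theorem 6.3** *Consider the random placement model. Suppose that $\alpha<1$ and $\theta>0$ is fixed, or that $\alpha\ge1$ and $\lambda>1$ is fixed. For every $\gamma\in(0,1)$, and with $k$ arbitrary, the robust algorithm satisfies*

$$\lim_{r\to\infty}\ \limsup_{n\to\infty}\ MDR=0.$$

Proof: Given in the Appendix. ∎

The algorithm uses none of $\alpha$, $a$, $\theta$ and $k$. By Theorem 5.3, knowing them would not lower the threshold.

**Remark:** Theorem 6.3 needs some restriction on the configuration. Let $r\ge2r_0$, and let one object $z$ become strong enough while the others stay fixed. By Lemma 6.1 the resulting field is admissible with $\mathcal O=\{z\}$, for which at most $9r^2$ sites are non-null. Any rule with the guarantee of Theorem 6.2 then declares more than $18r^2$ sites with probability at most $2\gamma$, however many objects are present.

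## 7 Conclusion

We characterized when multi-object detection under power-law attenuation can be made reliable independently of the network size. For $\alpha>1$ the problem is local, and the required SNR grows with the logarithm of the inverse object density. For $\alpha<1$ it is global, and any fixed SNR suffices. At $\alpha=1$ the two behaviors are separated by a near-field SNR of exactly $2$. The thresholds hold for arbitrary placements when the attenuation law is known. For random placements they are attained without that knowledge, under exact FDR control.

Our results concern positive amplitudes, Gaussian noise and a square grid. The statistics combine observations over large apertures, and we have not bounded the number of messages this requires. We also leave open the threshold for an unknown law and arbitrary placements with comparable amplitudes.

# Appendix

The constants $c,C>0$ may depend on $\alpha,a,g$ and on other quantities held fixed. For a sequence $f$ on $\mathbb Z^2$, let $\hat f(\xi)=\sum_xf(x)e^{-i\xi\cdot x}$ on $\mathbb T=[-\pi,\pi]^2$. We write $\mathcal F$ for the corresponding transform on $\mathbb R^2$. Integrals over frequencies use the measure $d\xi/(2\pi)^2$. For $0<\alpha<2$, the transform of $|x|^{-\alpha}$ is $c_\alpha|\xi|^{\alpha-2}$, where

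$$c_\alpha=\pi2^{2-\alpha}\,\frac{\Gamma(1-\alpha/2)}{\Gamma(\alpha/2)},\qquad c_1=2\pi.$$

## Auxiliary Results

**Boggio's formula.** Let $\alpha<1$ and $p=2-\alpha\in(1,2)$. Let $\mathcal H$ consist of the functions in $H^p(\mathbb R^2)$ that vanish outside the unit disc. It is a Hilbert space under the norm $[\phi]^2=\int|\xi|^{2p}|\mathcal F\phi|^2$. By [1, Theorem 1.4] (see also [8]), the Green function of $(-\Delta)^p$ on this space is

$$G(x,y)=\frac{|x-y|^{2p-2}}{\pi4^p\,\Gamma(p)^2}\int_0^{(1-|x|^2)(1-|y|^2)/|x-y|^2}\frac{v^{p-1}}{1+v}\,dv\ \ge0,\qquad |x|,|y|<1 .$$

Since $p>1$, point evaluations are continuous on $\mathcal H$, so $G$ is its reproducing kernel. Letting $y\to x=0$ gives $G(0,0)=1/(\pi4^p\Gamma(p)^2(p-1))$. Therefore

$$\max_{\phi\in\mathcal H\setminus\{0\}}\frac{c_\alpha^2\,\phi(0)^2}{[\phi]^2}=c_\alpha^2\,G(0,0)=\frac{\pi\eta_\alpha}{1-\alpha}, \tag{5}$$

and the maximizer $G(0,\cdot)$ is nonnegative.

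**Lemma A.1** *For $\alpha\le2$, $K$ is the sequence of Fourier coefficients of an integrable function $\hat K\ge c$ on $\mathbb T$. For $\alpha\le1$ we have $\hat K\asymp|\xi|^{\alpha-2}$ on $\mathbb T$, and $\hat K\sim c_\alpha a^\alpha|\xi|^{\alpha-2}$ as $\xi\to0$. In that case the Fourier coefficients $M$ of $1/\hat K$ satisfy $|M(x)|\le C(1+|x|)^{\alpha-4}$.*

Proof: The map $u\mapsto1/(1+a^{-\alpha}u^{\alpha/2})$ is completely monotone. By Bernstein's theorem [10, XIII.4], $K(x)=\int e^{-v|x|^2}P(dv)$ for a probability measure $P$ on $(0,\infty)$. Hence $\hat K=\int\Theta_v\,P(dv)$, where by Poisson summation

$$\Theta_v(\xi)=\sum_xe^{-v|x|^2-i\xi\cdot x}=\frac\pi v\sum_{z\in\mathbb Z^2}e^{-|\xi+2\pi z|^2/4v}.$$

Each $\Theta_v$ has integral one and a positive minimum. This proves the first claim.

Now let $\alpha\le1$. Karamata's theorem [10, XIII.5] gives $P(0,v]\sim a^\alpha v^{\alpha/2}/\Gamma(1+\alpha/2)$ as $v\to0$. The function $\Theta_v(\xi)-(\pi/v)e^{-|\xi|^2/4v}$ and each of its derivatives are bounded on $\mathbb T$, uniformly in $v$. This follows from the first series for $v\ge1$ and from the second for $v\le1$.

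Integrating the main term by parts against $P(0,v]$ and using dominated convergence, we obtain

$$\hat K(\xi)\sim\frac{\pi a^\alpha}{\Gamma(\alpha/2)}\int_0^\infty v^{\alpha/2-2}e^{-|\xi|^2/4v}\,dv=c_\alpha a^\alpha|\xi|^{\alpha-2}.$$

A derivative of order $|\beta|$ of the main term is at most $Cv^{-1-|\beta|/2}e^{-|\xi|^2/8v}$. Summing over dyadic ranges of $v$ gives $|\partial^\beta\hat K|\le C|\xi|^{\alpha-2-|\beta|}$. Consequently $\hat K\asymp|\xi|^{\alpha-2}$ and $|\partial^\beta(1/\hat K)|\le C|\xi|^{2-\alpha-|\beta|}$.

Finally, split $1/\hat K$ by a smooth partition of unity into pieces supported on $|\xi|\asymp2^{-i}$, $i\ge0$. By integration by parts, piece $i$ contributes at most $C2^{-i(4-\alpha)}(1+2^{-i}|x|)^{-5}$ to $|M(x)|$. Summing over $i$ completes the proof. ∎

The next lemma shows that the sensors in $\mathcal S$ can stand in for any absent sensor at a small cost in noise.

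**Lemma A.2** *Let $\alpha\le1$ and let $L$ be large. For each $y\in\mathbb Z^2\setminus\mathcal S$ there is a $v_y\in\mathbb R^{\mathcal S}$ with $\|v_y\|\le C/L$ and $\langle v_y,K_t\rangle=K(y-t)$ for all $t\in\Lambda$.*

Proof: By the Riesz representation theorem, it suffices to show that every real $\sigma$ supported on $\Lambda$ satisfies

$$|\langle K_y,\sigma\rangle|\le CL^{-1}\|K*\sigma\|_{\mathcal S}, \tag{6}$$

where the subscript restricts the norm to $\mathcal S$.

Let $h=gL$ and $b(x)=h^{-2}(1-|x_1|/h)_+^2(1-|x_2|/h)_+^2$. The one-dimensional transform of $(1-|x|)_+^2$ is $4(\zeta-\sin\zeta)/\zeta^3\asymp(1+\zeta^2)^{-1}$. By Poisson summation,

$$c(1+L|\xi|)^{-4}\le\hat b(\xi)\le C(1+L|\xi|)^{-2}\qquad\text{on }\mathbb T.$$

In particular $\hat b\le CL^{\alpha-2}\hat K$.

Put $W=\int\hat b\hat K|\hat\sigma|^2=\langle b*\sigma,K*\sigma\rangle$. The sequence $b*\sigma$ is supported on $\mathcal S$, and $\|b*\sigma\|^2\le CL^{\alpha-2}W$. The Cauchy–Schwarz inequality therefore gives

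$$W\le CL^{\alpha-2}\|K*\sigma\|_{\mathcal S}^2 .$$

Let $\chi$ be a smooth cutoff at scale $L$ that equals one on $[1,L]^2$ and vanishes beyond sup-distance $h/2$ from it. The function $f=\chi K_y$ has derivatives of size $O(L^{-\alpha-|\beta|})$, uniformly in $y$. Hence $|\hat f|\le CL^{2-\alpha}(1+L|\xi|)^{-10}$ on $\mathbb T$, and

$$\langle K_y,\sigma\rangle^2=\langle f,\sigma\rangle^2\le W\int\frac{|\hat f|^2}{\hat b\hat K}\le CL^{-\alpha}W .$$

The last two displays give (6). ∎

The last lemma describes screening. Its norms are taken over $\mathbb Z^2$, and so they dominate the norms over $\mathcal S$.

**Lemma A.3** *(a) Let $\alpha=1$. For lattice points $t_i$ and reals $c_i$ with $\sum c_i=0$,*

$$\Big\|\sum_ic_iK_{t_i}\Big\|^2=-2\pi a^2\sum_{i,j}c_ic_j\log(1\vee|t_i-t_j|)+O\Big(\big(\textstyle\sum_i|c_i|\big)^2\Big).$$

*(b) Let $\alpha<1$ and $\epsilon>0$. There are finitely many distinct $z_i\in\mathbb R^2$ with $|z_i|>1$, and reals $c_i$ with $\sum c_i=1$, with the following property. If $t_i$ is a lattice point nearest to $rz_i$, then $\|K_0-\sum c_iK_{t_i}\|^2\le(1+\epsilon)\mathcal G(r)$ for all large $r$.*

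Proof: (a) Let $d=|t-t'|\ge1$. Each of the discs of radius $d/2$ around $t$ and $t'$ contributes $2\pi a^2\log d+O(1)$ to $\|K_t-K_{t'}\|^2$. Elsewhere $|K_t(x)-K_{t'}(x)|\le Cd/(d+|x-t|)^2$, which contributes $O(1)$. Now apply, at each lattice point, the identity $(\sum c_ix_i)^2=-\frac12\sum_{i,j} c_ic_j(x_i-x_j)^2$, valid when $\sum c_i=0$.

(b) Let $I_z(x)=|x-z|^{-\alpha}$. The differences $I_z-I_{z'}$ lie in $L^2(\mathbb R^2)$ and have norm $C|z-z'|^{1-\alpha}$. Let $\mathcal A$ be the affine set of all finite combinations $I_0-\sum c_iI_{z_i}$ with $|z_i|>1$ and $\sum c_i=1$. Let $w$ be the element of least norm in its closure.

Fix $z_0$ with $|z_0|>1$, and put $\phi(z)=\langle w,I_z-I_{z_0}\rangle$. This function is continuous. Since $w$ is orthogonal to all differences of elements of $\mathcal A$, $\phi$ vanishes outside the unit disc and $\phi(0)=\|w\|^2$.

Taking the Fourier transform of $\phi(\cdot+y)-\phi$, for each $y$, shows that $\mathcal F\phi=c_\alpha|\xi|^{-p}\mathcal Fw$ almost everywhere. Thus $\phi\in\mathcal H$ and $[\phi]=c_\alpha\|w\|$. By (5), $\|w\|^2\le\pi\eta_\alpha/(1-\alpha)$.

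Choose an element of $\mathcal A$ whose squared norm is at most $1+\epsilon/2$ times this bound. By convergence of Riemann sums,

$$r^{2\alpha-2}\Big\|K_0-\sum c_iK_{t_i}\Big\|^2\longrightarrow a^{2\alpha}\Big\|I_0-\sum c_iI_{z_i}\Big\|^2 .$$

Indeed, discs of radius $\delta r$ around the singular points contribute $O(\delta^{2-2\alpha})$ to the left side, and the region $|x|>r/\delta$ contributes $O(\delta^{2\alpha})$. On the rest the rescaled summand converges uniformly. ∎

## Proof of Theorem 4.1

Suppose first that $\alpha\le1$. We choose a nonnegative $\psi$ supported within distance $\ell$ of $s$, with $\sum\psi\le C\ell^2$, and put $w^\circ=M*\psi$. By Lemma A.1, $w^\circ$ is summable, $K*w^\circ=\psi$, and $\|w^\circ\|^2=\int|\hat\psi|^2/\hat K^2$. In computing this norm we may take $s=0$.

*The case $\alpha<1$.* Contract the maximizer in (5) slightly and mollify it. This gives a smooth $\phi\ge0$, compactly supported in the unit disc, that attains (5) within a factor $1-\epsilon/2$. Put $\psi(t)=\phi(t/\ell)$. By Poisson summation, $\hat\psi(\xi)=\ell^2\mathcal F\phi(\ell\xi)+O(\ell^{-10})$ on $\mathbb T$. Lemma A.1 and dominated convergence give

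$$\|w^\circ\|^2\sim(c_\alpha a^\alpha)^{-2}\,\ell^{2\alpha-2}\,[\phi]^2 .$$

Hence $\psi(0)^2/\|w^\circ\|^2\ge(1-\epsilon/2-o(1))\,\mathcal G(\ell)$.

*The case $\alpha=1$.* Take a smooth radial $\phi\ge0$, supported in the unit disc, with $\phi(0)=1$. Put $\psi(t)=\int_1^\ell\phi(t/u)\,du/u$, so that $\psi(0)=\log\ell$. Regarding $\mathcal F\phi$ as a function of the radius, we have

$$\mathcal F\psi(\xi)=|\xi|^{-2}\int_{|\xi|}^{\ell|\xi|}v\,\mathcal F\phi(v)\,dv,\qquad\int_0^\infty v\,\mathcal F\phi(v)\,dv=2\pi .$$

This transform decays rapidly for $|\xi|\ge1$, uniformly in $\ell$, so $\hat\psi=\mathcal F\psi+O(1)$ on $\mathbb T$. Thus $|\hat\psi|\le C\min(\ell^2,|\xi|^{-2})$, and $\hat\psi\sim2\pi|\xi|^{-2}$ when $|\xi|\to0$ and $\ell|\xi|\to\infty$. Since $\hat K\sim2\pi a/|\xi|$, we obtain $\|w^\circ\|^2\sim(\log\ell)/(2\pi a^2)$. Hence $\psi(0)^2/\|w^\circ\|^2\sim\mathcal G(\ell)$.

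*Passing to the finite network.* In both cases define

$$w=w^\circ1_{\mathcal S}+\sum_{y\notin\mathcal S}w^\circ(y)\,v_y .$$

By Lemma A.2, $\langle w,K_t\rangle=\psi(t)$ for all $t\in\Lambda$. If $\ell\le gL/2$, the decay of $M$ gives $\sum_{y\notin\mathcal S}|w^\circ(y)|\le C\ell^2L^{\alpha-2}$. Since $\|w^\circ\|\ge c\ell^{\alpha-1}$,

$$\|w\|\le\|w^\circ\|+C\ell^2L^{\alpha-3}\le\|w^\circ\|\left(1+C(\ell/L)^{3-\alpha}\right).$$

For $\ell_0$ large, $w/\|w\|$ is the required filter.

*The case $1<\alpha\le2$.* Let $u$ be the restriction of $K_s$ to a disc around $s$, of a fixed radius so large that $\|u\|^2\ge(1-\epsilon/2)\|K\|^2$. By Lemma A.1, the matrix $\mathbf K=(K(x-y))_{x,y\in\mathcal S}$ has all eigenvalues at least $c$.

Let $\psi$ be the restriction of $\mathbf Ku\ge0$ to the disc of radius $\ell$ around $s$, and put $w=\mathbf K^{-1}\psi$. Then $\langle w,K_t\rangle=\psi(t)$ and $\psi(s)=\|u\|^2$. Moreover,

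$$\|w-u\|\le c^{-1}\big\|(K*u)1_{|x-s|>\ell}\big\| .$$

The right side does not depend on $s$ or $L$, and it tends to zero as $\ell\to\infty$ because $K*u$ is square summable. So $w/\|w\|$ is the required filter. ∎

## Proof of Theorem 5.2

*Upper bounds.* For (a) and (b), fix a small $\epsilon$ and take $\ell_0$ from Theorem 4.1. Run the multiscale algorithm with $\mu_j^2=(1-\epsilon)\theta^2\mathcal G(\ell_j)$ and the largest $q$ for which $\ell_q\le\sqrt n/\ell_0$. Then $m/\ell_q^2\le4\ell_0^2k$, and Theorem 5.1 gives $\rho\le C\sum_j\Psi(\mu_j,\ell_j^2)$.

For $\alpha<1$, (3) bounds term $j$ by $\ell_je^{-\mu_j^2/8}$. The sum is therefore at most $\exp\{-(1-o(1))\mu_0^2/8\}$.

For $\alpha=1$ we have $\mu_j^2=2\lambda'\log\ell_j^2$ with $\lambda'=(1-\epsilon)\lambda>1$. By (3), term $j$ is at most $\ell_j^{-2\kappa(\lambda')}$, and the sum is $O(r^{-2\kappa(\lambda')})$.

For (c) one test suffices. When $\alpha\le2$, use aperture $r$, put $\mu^2=(1-\epsilon)\theta^2\|K\|^2$, and use the threshold $\tau$ that attains $\Psi(\mu,n)$. Then

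$$E(V+T)\le mQ(\tau)+NQ(\mu-\tau)\le\max(N,k)\,\Psi(\mu,n),$$

and (3) applies.

When $\alpha>2$, use the filter $u/\|u\|$ from the last case of the previous proof. Its response is nonnegative and summable. The mean is thus at least $\theta\|u\|$ at an object, and at most $A\theta\delta_r$ at a null site, where $\delta_r\to0$. After the threshold is raised by $A\theta\delta_r$, the same bound holds with $\mu=\theta(\|u\|-A\delta_r)$.

Letting $\epsilon\to0$ gives all the upper bounds.

*Lower bounds.* Place $k$ squares of side $\lfloor\sqrt n/4\rfloor$ in $\Lambda$, at mutual distances greater than $r$. In each square we choose a set $B$ of candidate sites and a fixed number $N_0$ of screening sites $t_i$, all farther than $r$ from $B$. The screening sites carry fixed coefficients $c_i$, and we put $D=1+\sum|c_i|$.

Independently in each square, choose one of two alternatives with equal probability:

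- $B$ is empty, and each $t_i$ holds an object of amplitude $\theta(D+c_i)$.
- A uniform site $t\in B$ holds an object of amplitude $\theta$, and each $t_i$ holds one of amplitude $\theta D$.

All amplitudes are at least $\theta$, and $\max(N,k)\le(N_0+1)k$.

Fix a square and condition on all the others. Let $P_\emptyset$ and $P_t$ be the laws of the data under the two alternatives. Their means are at distance at most $\mu=\max_{t\in B}\theta\|K_t-\sum c_iK_{t_i}\|$. The expected number of errors in $B$ is at least

$$\frac1{2|B|}\sum_{t\in B}\Big(|B|\,P_\emptyset(t\text{ declared})+P_t(t\text{ not declared})\Big)\ge\frac12\Psi(\mu,|B|).$$

Summing over the squares gives $\rho\ge\Psi(\mu,|B|)/(2N_0+2)$.

It remains to choose the sites. We put the origin at a central site of the square. The first two choices fit inside it because $r=o(\sqrt n)$.

(a) Take $B=\{0\}$, with $t_i$ and $c_i$ from Lemma A.3(b). Then $\mu^2\le(1+\epsilon)\theta^2\mathcal G(r)$ and $\Psi(\mu,1)\ge Q(\mu/2)$. Let $\epsilon\to0$.

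(b) Let $B$ be the disc of radius $r$. Take $t_i=(4i\lceil r\rceil,0)$ and $c_i=1/N_0$ for $1\le i\le N_0$. For each $t\in B$, all distances among $t,t_1,\dots,t_{N_0}$ are of order $r$. Lemma A.3(a) gives

$$\mu^2=2\lambda(1+1/N_0)\log r^2+O(1).$$

By (3), $\rho\ge r^{-2\kappa(\lambda(1+1/N_0))+o(1)}$. Let $N_0\to\infty$.

(c) Let $B$ be the whole square and $N_0=0$. Then $\mu^2=2\lambda\log n$ and $|B|\asymp n$, and (3) applies. ∎

## Proof of Theorem 5.3

Let $\ell=\lfloor\sqrt n\rfloor$, and partition $\Lambda$ into rectangles with sides in $[\ell,2\ell)$. Let $t_1,\dots,t_k$ be the object positions, and let $B_i$ be the rectangle containing $t_i$. Write $\mathcal D$ for the declared set and $F=\#\{i:t_i\in\mathcal D\}$. Fix $A\ge1$.

At most $9r^2k$ sites are non-null. Outside the event $\mathcal E=\{R\le9Ar^2k\}$ we therefore have $V/R\ge1-1/A$. Also $T/N\ge(N-F)/k$ and $E(k-N)\le k/n$. Hence

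$$FDR+MDR\ge1-\frac1A-\frac1n-\frac{E(F1_{\mathcal E})}k .$$

Call $i$ crowded if $B_i$ contains more than $A$ other objects. By Markov's inequality this has probability at most $4/A$. Put $h=9A^3r^2$. On $\mathcal E$, at most $k/A^2$ rectangles contain more than $h$ declared sites, and these rectangles hold at most $2k/A$ uncrowded objects. Thus

$$\frac{E(F1_{\mathcal E})}k\le\frac6A+\max_i\Pr\{t_i\in\mathcal D,\ |\mathcal D\cap B_i|\le h\}.$$

Condition on $B_i=B$ and on the other positions, so that $t_i$ is uniform on $B$. Let $P_t$ be the law of the data when $t_i=t$. Let $P_*$ be the law in which $K_{t_i}$ is replaced by $0$ if $\alpha>1$, and by $|B|^{-1}\sum_{t'\in B}K_{t'}$ if $\alpha=1$.

The means under $P_t$ and $P_*$ are at distance at most $\mu$, where $\mu^2=2\lambda\log n+O(1)$. For $\alpha>1$ this is the definition of $\lambda$. For $\alpha=1$ it follows from Lemma A.3(a), because the average of $\log(1\vee|t-t'|)$ over $t'\in B$ is $\log\ell+O(1)$, uniformly in $t\in B$.

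Let $z=\log(\ell^2/(Ah))$, which is positive for large $n$. Splitting according to whether the log-likelihood ratio exceeds $z$, we get

$$P_t\{t\in\mathcal D,\ |\mathcal D\cap B|\le h\}\le Q\Big(\frac z\mu-\frac\mu2\Big)+e^zP_*\{t\in\mathcal D,\ |\mathcal D\cap B|\le h\}.$$

The probabilities under $P_*$ sum to at most $h$ over $t\in B$. Averaging over $t$ and collecting the bounds gives

$$FDR+MDR\ge1-\frac8A-\frac1n-Q\Big(\frac z\mu-\frac\mu2\Big).$$

In case (a), $z\sim\log n$ and the last term tends to zero. In case (b), $z=\log n+O(1)$ and its upper limit is at most $1/2$. Let $A\to\infty$. ∎

## Proof of Theorem 6.3

*The filters.* The function $U_\ell(x)+|x|$ equals $\ell/2+|x|^2/(2\ell)$ on the disc of radius $\ell$, and its gradient is $1/\ell$-Lipschitz on the plane. Hence $w_\ell=\Delta|x|-2/\ell$ for $|x|\le\ell-1$, $w_\ell=O(1/\ell)$ for $\ell-1<|x|<\ell+1$, and $w_\ell=0$ beyond. Also $\Delta|x|\ge0$, with $\Delta|x|=|x|^{-1}+O(|x|^{-3})$ away from the origin. Summation gives, as $\ell\to\infty$,

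$$\|w_\ell\|^2\sim2\pi\log\ell,\qquad \langle w_\ell,K\rangle\sim\begin{cases}\dfrac{2\pi\alpha a^\alpha}{(1-\alpha)(2-\alpha)}\,\ell^{1-\alpha},&\alpha<1,\\[2mm] 2\pi a\log\ell,&\alpha=1,\\[1mm] \sum_xK(x)\,\Delta|x|>0,&\alpha>1.\end{cases} \tag{7}$$

*The interference.* Fix an object, and let $1\le\ell_*=o(\sqrt n)$. With probability tending to one the object is isolated, meaning that no other object lies within distance $2\ell_*$.

Let $S$ be the sum of $d^{-\alpha-2}$ over the distances $d>2\ell_*$ to the other objects. Then $E(\ell_*^{2+\alpha}S)\le C\ell_*^2/n\to0$. By (4) and Lemma 6.1, these objects change the unnormalized mean at aperture $\ell\in[1,\ell_*]$ by at most

$$C\theta\ell^3S\le C\theta\ell^{1-\alpha}\cdot\ell_*^{2+\alpha}S .$$

So, with probability tending to one, the object is isolated and its interference is $o(\theta\ell^{1-\alpha})$ simultaneously for all these apertures. This is negligible compared with its own signal in (7).

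Fix $\epsilon\in(0,1/4)$. We first show that, with probability at least $1-4\epsilon-o(1)$, a suitable list has the following property:

$$\text{it contains at least }(1-\epsilon)k\text{ object sites and has size at most }Dk. \tag{8}$$

Here $D$ does not depend on $r$, $n$ or $k$.

*The list for $\alpha\le1$.* For $\alpha=1$ choose $u$ and $\delta$ with $(1-u)\lambda>1+\delta$. For $\alpha<1$ any choice will do. By (7), the mean of $Z_s(w_{2^i},X^I)$ at an object with negligible interference exceeds the threshold by at least $c\sqrt i$ for all large $i$. Choose $j_0$ so large that this holds for $i\ge j_0$, and that

$$2^{j_0}\ge r_0,\qquad\sum_{i\ge j_0}Q(c\sqrt i)\le\epsilon^2,\qquad\sum_{j\ge j_0}2^{-\delta j}\le\epsilon .$$

Let $j_*$ be the least $j$ with $m2^{-(2+\delta)j}\le k/2$, and take $\ell_*=2^{j_*}\asymp n^{1/(2+\delta)}=o(\sqrt n)$. Each object is isolated and belongs to $\mathcal C_{j_*}$ with probability at least $1-\epsilon^2-o(1)$. By Markov's inequality, with probability at least $1-\epsilon-o(1)$ the set $\mathcal C_{j_*}$ contains at least $(1-\epsilon)k\ge k/2$ object sites. In that event $\hat\jmath\le j_*$, and the list contains all of them.

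To bound the size, note from (4) that a site farther than $2^{i+1}$ from $\mathcal O$ passes test $i\ge j_0$ with probability at most $2^{-(2+2\delta)i}$. Counting sites by their distance to $\mathcal O$, as in Theorem 5.1, gives

$$E|\mathcal C_j|\le m2^{-(2+2\delta)j}+Ck,\qquad j_0\le j\le j_* .$$

Therefore, for a large fixed $i_0$,

$$\Pr\{\hat\jmath\le j_*-i_0\}\le\sum_{j=j_0}^{j_*-i_0}\left(2^{-\delta j}+\frac{Ck\,2^{(2+\delta)j}}m\right)\le\epsilon+C4^{-i_0}\le2\epsilon .$$

Otherwise the list is contained in $\mathcal C_{j_*-i_0}$, whose expected size is $O(k)$. Markov's inequality now gives (8).

*The list for $\alpha>1$.* Finitely supported rational sequences with zero sum are dense in $\ell^2(\mathbb Z^2)$. Since $\lambda>1$, we can fix $w$, $u$ and $\delta>0$ such that

$$\sqrt{1-u}\;\theta\,\frac{\langle w,K\rangle}{\|w\|}\ge(1+3\delta)\sqrt{2\log n}.$$

Take $\tau=\lceil(1+\delta)\sqrt{2\log n}\,\rceil$. Because $w$ has zero sum, $|\langle w,K_t\rangle|\le C(1+|t|)^{-\alpha-1}$, which is summable. The expected absolute interference at an object is thus $O(\theta/n)$, and each object is isolated and listed with probability tending to one.

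The absolute means of all the statistics sum to at most $C\theta k$. So only $O(k)$ sites have mean above $\delta\sqrt{2\log n}$. Every other site is listed with probability at most $1/n$. The expected size of the list is therefore $O(k)$, and (8) follows.

*Confirmation.* Let $\omega$ be the weight of the chosen list. We apply (7) and the interference bound with $\ell=\ell_*=r/2$.

For $\alpha\le1$ the weight is a constant. The mean of $Z_s(w_{r/2},X^{II})$ at an object with negligible interference can be made arbitrarily large by the choice of $r$.

For $\alpha>1$ we have $\omega\asymp1/\log n$. For every large fixed $r$, that mean is at least $c\sqrt{\log n}$, which dominates $\log(1/\omega)$.

In both cases, for every large fixed $r$, each object satisfies

$$\exp\left\{Z_s(w_{r/2},X^{II})-\tfrac12\right\}\ge\frac{2D}{\gamma\omega}$$

with probability at least $1-\epsilon^2-o(1)$. Combine this with (8) and Markov's inequality. With probability at least $1-5\epsilon-o(1)$, at least $(1-2\epsilon)k\ge k/2$ object sites have $e_s\ge2/(\gamma k)$, and step 5 declares all of them. Hence $\limsup_nMDR\le7\epsilon$ for all large $r$. ∎
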